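\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Reconstructing memories of graded strength from synaptic connectivity: an algorithm and a matching low-degree barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many of the patterns stored in a network of $N$ neurons can be recovered efficiently from its noisy, rectified Hebbian weights? We study this question for patterns stored with unequal, bounded strengths. Pattern entries are i.i.d.\ from a fixed centred law with finite support, whose first non-zero cumulant beyond the variance has order $k$. For strengths spread evenly over an interval above the single-pattern spectral threshold, we give a polynomial-time algorithm that recovers each of $N^{1/2+1/k-\eps}$ patterns with nearly the overlap that PCA attains for a pattern stored alone. The exponent is $3/4$ for binary patterns and $5/6$ for patterns with low coding level. We also prove lower bounds for two restricted classes of estimators, valid for every choice of bounded strengths. Low-degree functions of the weights can complete at most $N^{2/k+\eps}$ patterns from a small cue, an exponent that our algorithm attains for equal strengths. Low-degree polynomials that receive an idealised eigendecomposition for free can complete at most $O(N^{1/2+1/k+\eps})$ patterns, which matches the algorithm for graded strengths.
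\end{abstract}

\section*{Introduction}

A Hebbian network superposes all its memories in the same synapses. Goldt, Krzakala, Zdeborov\'a and Brunel~\cite{goldt} asked whether the memories can be read back from the weights alone. They gave a message-passing algorithm for a rectified, noisy Hopfield model and analysed it for a bounded number $P$ of patterns. For growing $P$, their simulations showed a breakdown at $P\sim N^\gamma$, with $\gamma\approx0.5$ for sparse patterns and $\gamma\approx0.7$ for patterns with low coding level. They proposed many patterns and unequal storage strengths as two separate extensions. Here we show that the second helps with the first.

For $P=o(N)$, spectral methods still estimate the Hebbian matrix non-trivially above the single-pattern threshold~\cite{huang,sohnwein}. The difficulty is to separate the individual patterns, which is also the main obstacle at extensive rank~\cite{camilli,barbier}. Two tools are available.

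The first is independent component analysis (ICA). With fourth cumulants, efficient ICA in dimension $P$ uses about $P^2$ samples~\cite{auddy}, and the corresponding scale for a cumulant of order $k$ is $P^{k/2}$~\cite{dudeja}. The second is diagonalisation, which separates patterns of different strengths as long as their spacing $1/P$ exceeds $N^{-1/2}$. For binary patterns, both tools stop at $P\approx\sqrt N$. We know of no earlier polynomial-time guarantee for binary patterns beyond this scale in the present model, for any strengths.

A heuristic suggests combining the two. As in the Rosenzweig--Porter model~\cite{soosten,benigni}, an eigenvector should mix only about $P^2/N$ patterns when $P\gg\sqrt N$. ICA then has to work only in that dimension, which is feasible if $(P^2/N)^{k/2}\ll N$, that is, $P\ll N^{1/2+1/k}$. We prove that this scale is reached in polynomial time, and we prove a lower bound at the same scale for polynomials with free spectral information.

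\subsection*{The task: reconstructing memories of unequal strength}

\paragraph{The learning rule.} The patterns $x^1,\dots,x^P\in\R^N$ are the columns of $X$. Their entries are i.i.d.\ from a law $\pi$ with finite support, mean zero and variance one. Let $k\ge3$ be the smallest order above two at which $\pi$ has a non-zero cumulant $\kappa_k$. Pattern $\mu$ has a deterministic strength $\lambda_\mu\in[0,\lambda_{\max}]$, and $\Lambda=\diag(\lambda_\mu)$. We observe
\begin{equation}
J_{ij}=J_{ji}=\max(0,\,W_{ij}-\tau+\zeta_{ij})\quad(i<j),\qquad W=\frac{X\Lambda X^\top}{\sqrt N},
\end{equation}
with independent $\zeta_{ij}\sim\mathcal N(0,\nu^2)$. Equal strengths give the model of~\cite{goldt}. We write $1/\Delta$ for the Fisher information of $J_{ij}$ about $W_{ij}$ at $W_{ij}=0$. The quantities $\pi$, $\tau$, $\nu>0$, $\lambda_{\max}$ and $\eps\in(0,1/(4k))$ stay fixed as $N\to\infty$.

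\paragraph{Reconstruction and completion.} To reconstruct the memories is to output an unlabelled list of vectors correlated with them. Our lower bounds give the estimator extra help. It knows the strengths and an index $\mu$, and it sees a \emph{cue}: the entries of $x^\mu$ on a fixed set $R$ of $m$ neurons. It must predict the entry at a neuron $o\notin R$. Following~\cite{schrammwein}, we score a prediction $f$ with $0<\E f^2<\infty$ by
\[
\Corr_\mu(f)=|\E[f\,x_o^\mu]|\big/\sqrt{\E f^2}.
\]
The best multiple of $f$ has mean-squared error $1-\Corr_\mu(f)^2$.

\section*{Results}

\subsection*{An algorithm for graded memories}

The relevant quantity is the number of strengths in an interval of length
\[
w=N^{1/k-1/2}.
\]

\begin{theorem}\label{thm:alg}
Fix $\delta\in(0,1)$. Suppose that $P\le N^{1/2+1/k-\eps}$ and that every interval of length $w$ in $[\sqrt\Delta,\infty)$ contains the strengths of at most $N^{2/k-\eps}$ patterns.

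(a) A randomised polynomial-time algorithm computes from $J$ a list of unit vectors with the following property. With probability $1-o(1)$, the vectors can be labelled $\hat v_\mu$ by distinct patterns, every $\mu$ with $\lambda_\mu^2\ge(1+\delta)\Delta$ occurs, and every label satisfies $\lambda_\mu^2\ge(1+\delta/2)\Delta$ and
\[
\frac{\langle\hat v_\mu,x^\mu\rangle^2}{N}\ge(1-\delta)\Big(1-\frac{\Delta}{\lambda_\mu^2}\Big).
\]
The algorithm needs neither $P$ nor the strengths.

(b) If $\log^2N\le m\le\sqrt N$ and $\lambda_\mu^2\ge(1+\delta)\Delta$, a polynomial-time prediction from $J$ and the cue has $\Corr_\mu$ bounded away from zero.
\end{theorem}

The value $1-\Delta/\lambda_\mu^2$ is the squared overlap of PCA on the Fisher score matrix when pattern $\mu$ is stored alone~\cite{goldt,perry}. The algorithm diagonalises a transformed weight matrix, projects held-out neurons onto narrow windows of the spectrum, and decomposes a cumulant tensor in each window.

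\subsection*{Estimators that combine few synapses}

A prediction has \emph{coordinate degree} at most $D$ if it is a sum of square-integrable functions, each depending on the cue and on at most $D$ weights~\cite{kunisky}. This includes all polynomials of degree $D$ in $J$ or in its Fisher scores.

\begin{theorem}\label{thm:local}
Let $m,D\le N^{\eps/20}$. For any $P$ and any strengths, all but at most $N^{2/k+\eps}$ patterns $\mu$ satisfy $\Corr_\mu(f)=O(N^{-\eps/8})$ for every $f$ of coordinate degree at most $D$.
\end{theorem}

The low-degree bounds for ICA in~\cite{auddy} go through a testing problem. Theorem~\ref{thm:local} bounds the estimation error directly, with every pattern non-Gaussian and with arbitrary strengths.

For graded strengths, Theorem~\ref{thm:alg}(b) exceeds this bound, since a polynomial of low degree cannot isolate a narrow spectral window. Spectral computations are known to escape low-degree bounds in specially constructed testing problems~\cite{buhai,chenli}. A meaningful limit for graded memories must therefore allow them.

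\subsection*{How far can spectral information take us?}

We hand the estimator an eigendecomposition, keeping only part of the synaptic noise that acts inside the span of the patterns. Let $\Gamma$ be an independent $P\times P$ GOE matrix with off-diagonal variance one, and write
\[
\cA=\Lambda+\frac{\nu}{2\sqrt N}\,\Gamma=\sum_j a_j\,y_jy_j^\top ,
\]
where the unit eigenvectors $y_j$ carry independent uniform signs. The estimator receives the \emph{levels} $a_j$ and the \emph{modes} $\xi^j=Xy_j\in\R^N$.

For $P=o(N)$ these data are at least as useful as $J$. They determine $XX^\top$ and
\[
X\cA X^\top/\sqrt N=W+\nu X\Gamma X^\top/(2N).
\]
Given $X$ with $\|X\|^2\le2N$, an event of probability $1-o(1)$, the last term is Gaussian. Its covariance depends only on $XX^\top$ and is dominated by that of $\nu$ times a GOE matrix. Adding the missing Gaussian noise and rectifying simulates $J$ in polynomial time.

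A \emph{mode polynomial} of degree $D$ is a polynomial of degree at most $D$ in the entries of the modes, whose coefficients are arbitrary measurable functions of the levels and the cue. It can select single modes at no cost. Every spectral filter $Xh(\cA)X^\top$, however narrow, has degree two.

\begin{theorem}\label{thm:modes}
Let $m,D\le N^{\eps/20}$, and take any $P$ and any strengths. Among the patterns whose strengths lie in a given interval of length $w$, all but at most $N^{2/k+\eps}$ satisfy $\Corr_\mu(f)=O(N^{-\eps/8})$ for every mode polynomial $f$ of degree $D$. In total there are $O(N^{1/2+1/k+\eps})$ exceptions.
\end{theorem}

Theorems~\ref{thm:alg} and~\ref{thm:modes} thus meet at the same density, $N^{2/k}$ patterns per interval of length $w$.

\subsection*{Binary patterns, sparse patterns and low coding level}

For the priors of~\cite{goldt}, rescaled to unit variance, we obtain the following exponents. Theorem~\ref{thm:alg} attains them for strengths a fixed margin above $\sqrt\Delta$. They are optimal for the classes of Theorem~\ref{thm:local} and Theorem~\ref{thm:modes}, respectively.
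\begin{center}
\begin{tabular}{lccc}
Prior & $k$ & Equal strengths & Evenly spread strengths\\\hline
Binary & 4 & $1/2$ & $3/4$\\
Sparse, $\rho\ne1/3$ & 4 & $1/2$ & $3/4$\\
Sparse, $\rho=1/3$ & 6 & $1/3$ & $2/3$\\
Coding level $\rho<1/2$ & 3 & $2/3$ & $5/6$
\end{tabular}
\end{center}
The values $1/2$ and $2/3$ are close to the fitted exponents $0.5$ and $0.7$ of~\cite{goldt}. The anomaly at $\rho=1/3$ arises because the sparse prior has $\kappa_4=1/\rho-3$.

\paragraph{Forgetting.} Graded strengths arise in palimpsest networks~\cite{mnt}. Take $\lambda_\mu=\lambda_{\max}e^{-\mu/T}$ for $\mu\le T\log^2N$, with $\lambda_{\max}^2>(1+\delta)\Delta$ and $T\to\infty$. If $T\le N^{1/2+1/k-2\eps}$, the algorithm recovers all $\Theta(T)$ memories with $\lambda_\mu^2\ge(1+\delta)\Delta$. If $T\ge N^{1/2+1/k+2\eps}$, the estimators of Theorem~\ref{thm:modes} complete only a vanishing fraction of them.

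\section*{Discussion}

\paragraph{The scope of the lower bounds.} Theorems~\ref{thm:local} and~\ref{thm:modes} concern restricted estimators. They are not information-theoretic, and they do not exclude all polynomial-time algorithms. The modes are an idealisation: $J$ can be simulated from them, but we do not claim that the eigenvectors of $J$, or our algorithm, are mode polynomials. We regard Theorem~\ref{thm:modes} as evidence that no choice of bounded strengths improves the exponent $1/2+1/k$.

\paragraph{Towards a practical algorithm.} Our running time is a polynomial whose degree grows as $\delta$ decreases. We have not analysed the algorithm of~\cite{goldt} at growing $P$, so the agreement with its fitted exponents is only suggestive. It would be interesting to know whether message passing within spectral windows reaches the scale of Theorem~\ref{thm:alg} and the Bayes-optimal error.

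\section*{Methods}

Constants $C$ depend only on the fixed parameters, and $N$ is large. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. An error $o(1)$ is measured in Euclidean norm for vectors and in operator norm for matrices. The $i$th row of $X$ is $x_i$. We write $a\prec b$ if, for every fixed $\eta>0$, $|a|\le N^\eta b$ with probability $1-o(1)$, simultaneously over all indices involved. Auxiliary symbols from the proof of Theorem~\ref{thm:alg} are reused afterwards.

\subsection*{Linearising the learning rule}

For the proof of Theorem~\ref{thm:alg}, put $d=N^{2/k-\eps}$ and $t=wN^{-\eps}$. Then
\[
P\le Nt=d/w,\qquad N^{-1/2}\le t\le N^{-1/6},\qquad d/N=w^2N^{-\eps}.
\]
Choose disjoint sets of neurons $A$ and $B$, of sizes $n=\lfloor(1-\delta_1)N\rfloor$ and $\lfloor\delta_1N/2\rfloor$, for a small constant $\delta_1$.

For a bounded Lipschitz function $s$, let $\varphi(y)$ and $\varsigma(y)$ be the mean and variance of $s(J_{ij})$ given $W_{ij}=y$. Both are smooth with bounded derivatives. Normalise $s$ so that $\varphi(0)=0$ and $\varsigma(0)=1$. Since $\varphi'(0)$ is the covariance of $s$ with the Fisher score, approximating the score in $L^2$ brings $\varphi'(0)$ arbitrarily close to $\Delta^{-1/2}$. Set
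\[
b=\varphi'(0)\sqrt{n/N},\qquad \Theta=\diag(\theta_\mu)=b\Lambda,\qquad V=X_A/\sqrt n .
\]
We choose $s$ and $\delta_1$ so that $\theta_-=b\sqrt{(1+\delta)\Delta}$ exceeds $1$ by a constant. Let $H$ be the $A\times A$ matrix with zero diagonal and entries $(s(J_{ij})-\bar s)/\sqrt n$, where $\bar s$ is the average of these $s(J_{ij})$.

A \emph{generalised Wigner matrix} is a symmetric matrix $Z$ with independent centred entries on and above the diagonal, with variances of order $1/n$ that sum to one in each row, and with all moments of $\sqrt nZ_{ij}$ bounded.

\begin{lemma}\label{lem:lin}
With $e=(1,\dots,1)/\sqrt n$, we have $H=V\Theta V^\top+Z+ae^\top+ea^\top+E$, where $|a|\prec\sqrt t$ and $\|E\|\prec t$. For all $X$ outside an event of probability $o(1)$, $Z$ is conditionally a generalised Wigner matrix. It is an $O(N^{-1/2})$-Lipschitz function, in Frobenius norm, of independent standard Gaussians.
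\end{lemma}

\begin{proof}
Write $s(J_{ij})=\varphi'(0)W_{ij}+h(W_{ij})+\sqrt nZ^0_{ij}$, with $h(y)=\varphi(y)-\varphi'(0)y$. The first term gives $V\Theta V^\top$ up to its diagonal, which is $O(t)$.

\emph{The non-linear term.} Split $h(W_{ij})=h_0+h_1(x_i)+h_1(x_j)+h_2(x_i,x_j)$, with $h_1$ centred and $h_2$ centred in each argument. As $W_{ij}$ is sub-Gaussian with scale $O(\sqrt t)$, every $L^p$ norm of $h_2$ is $O(t)$. Replacing $h$ by its Taylor polynomial of degree $60$ changes each term by a negligible $O(N^{-5})$ in $L^p$.

For $2\le j\le60$ we have $W_{12}^j=N^{-j/2}\langle\Phi(x_1),\Phi(x_2)\rangle$ with $\Phi(x)=(\Lambda^{1/2}x)^{\otimes j}$. The entries of $\operatorname{Cov}\Phi$ are bounded. An entry vanishes unless its two index tuples share an index and no index occurs exactly once in them. Each row therefore has $O(P^{\lfloor(j-1)/2\rfloor})$ non-zero entries, which also bounds $\|\operatorname{Cov}\Phi\|$. Similarly $|\E\Phi|^2=O(P^{\lfloor j/2\rfloor})$. Hence $\E h_1^2=O(t/N)$, and the integral operator with kernel $h_2$ has norm $\|h_2\|=O(t/\sqrt N)$. We take $a_i=h_1(x_i)$. The diagonal of $ae^\top$ is $\prec t$. Also $\E(\bar s-h_0)^2=O(N^{-2})$, so the centring contributes $\prec t$ to $E$.

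For independent random vectors $v_i$ in dimension $N^{O(1)}$, we have~\cite{tropp2}
\[
\E\Big\|\sum v_iv_i^\top\Big\|\le2\Big\|\sum\E v_iv_i^\top\Big\|+C\log N\;\E\max|v_i|^2 .
\]
The off-diagonal matrix $(h_2(x_i,x_j))$ is four times the average of its blocks $S\times(A\setminus S)$ over $S\subseteq A$. Given $(x_i)_{i\in S}$, the columns of a block are independent. Their covariance is the Gram matrix of the independent polynomials $h_2(x_i,\cdot)$. Apply the inequality to the columns and then to these polynomials. The block has expected squared norm at most $4N^2\|h_2\|^2+N^{1+\eta}t^2$ for any $\eta>0$. After division by $\sqrt n$, this term is $\prec t$.

\emph{The noise.} Give $Z^0$ an independent $\mathcal N(0,1/n)$ diagonal, at a cost $\prec t$. Its conditional variances are $v_{ij}/n$, with $v_{ii}=1$ and $v_{ij}=1+\varsigma'(0)W_{ij}+O(W_{ij}^2)$ otherwise. Since $n^{-1}\sum_{j\ne i}W_{ij}\prec\sqrt{t/N}$, we have $r_i:=n^{-1}\sum_jv_{ij}-1\prec t$. Let $\bar r$ be the mean of the $r_i$ and put
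\[
Z_{ij}=Z^0_{ij}\sqrt{1-(r_i+r_j-\bar r)/v_{ij}}.
\]
The variances of $Z$ sum to one in each row. The entries of $Z-Z^0$ are independent, centred and sub-Gaussian with scale $\prec t/\sqrt n$, so $\|Z-Z^0\|\prec t$. The Lipschitz property is inherited from $s$.
\end{proof}

\subsection*{Spectral windows}

Let $\theta$ range over the multiples of $1/N$ in $[\theta_-,b\lambda_{\max}+1]$, and put $z=\theta+1/\theta$. Let the columns of $U=U_\theta$ be the orthonormal eigenvectors of $H$ with eigenvalues within $w/\log N$ of $z$. Define
\[
M=M_\theta=U^\top V\Theta/\sqrt{\theta^2-1}.
\]

\begin{lemma}\label{lem:win}
With probability $1-o(1)$, the following hold uniformly in $\theta,\theta'$ and unit vectors $u,u'$.
\begin{enumerate}
\item[(i)] $U$ has $O(d)$ columns.
\item[(ii)] $V^\top Uu=\sqrt{1-\theta^{-2}}\,M^\top u+o(1)$ and $(\Theta-\theta)M^\top u=o(1)$.
\item[(iii)] If $\theta'-\theta=o(1)$, then $\langle U_\theta u,U_{\theta'}u'\rangle=\langle M_\theta^\top u,M_{\theta'}^\top u'\rangle+o(1)$. In particular $MM^\top=I+o(1)$.
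\item[(iv)] If $|\theta_\mu-\theta|\le1/N$, some unit $u$ has $M^\top u=e_\mu+o(1)$, where $e_\mu$ is the coordinate vector.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $G_0=(z-Z)^{-1}$. We use two facts about generalised Wigner matrices~\cite[Theorem 2.15 and Eq.~(2.33)]{bekyy}. With probability tending to one, $\|Z\|\le2+o(1)$. For each deterministic unit $y$, $y^\top G_0y-1/\theta\prec N^{-1/2}$, with bounds uniform in $y$ and in $z$ in a compact subset of $(2,\infty)$.

Extend $(z-\cdot)^{-1}$ from a neighbourhood of $[-2,2]$ to a Lipschitz function on $\R$. It acts on symmetric matrices as a Lipschitz map in Frobenius norm. By Gaussian concentration, the resulting quadratic form is sub-Gaussian about its median at scale $N^{-1/2}$. A net argument shows that the compression of $G_0-1/\theta$ to an $r$-dimensional subspace determined by $X$ has norm $\prec\sqrt{r/N}$. This holds simultaneously for polynomially many subspaces and values of $z$.

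For a non-empty set $S$ of patterns, apply this to the span of $V_S$ and $e$. The Gram matrix of these vectors differs from the identity by $\prec\sqrt{|S|/N}$. In particular $\|V\|\le2$ and $|V^\top G_0e|\prec\sqrt t$. Now put
\[
G=(z-H+V\Theta V^\top)^{-1},\qquad F=V^\top GV-I/\theta .
\]
By Lemma~\ref{lem:lin}, $\|G\|=O(1)$, and $G$ differs from $G_0+G_0(ae^\top+ea^\top)G_0$ by $\prec t$. Consequently
\begin{equation}\label{eq:F}
\|F_{SS}\|\prec\sqrt{|S|/N}+t .
\end{equation}

Let $S_j=\{\alpha:|\theta_\alpha-\theta|\le2^jw\}$ for $j\ge0$. Then $|S_j|=O(2^jd)$. This follows from the density assumption while $2^jw$ is below a small constant, and from $P\le d/w$ otherwise. Let $\Omega=\diag(\max(w,|\theta_\alpha-\theta|))$. Cut $\Omega^{-1/2}F\Omega^{-1/2}$ into $O(\log^2N)$ blocks along $S_0$ and the shells $S_j\setminus S_{j-1}$. By~\eqref{eq:F}, a block whose larger shell index is $j$ has norm $\prec(\sqrt{2^jd/N}+t)/(2^{j/2}w)\le2N^{-\eps/2}$. Thus
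\begin{equation}\label{eq:weighted}
\|\Omega^{-1/2}F\Omega^{-1/2}\|\le N^{-\eps/3}.
\end{equation}
Put $K=I-V^\top GV\Theta=(\theta-\Theta)/\theta-F\Theta$, and call the indices outside $S_0$ \emph{far}. The far block of $\Omega^{-1/2}K\Omega^{-1/2}$ is $\diag(\pm1/\theta)+o(1)$, so its inverse is bounded.

Let $\psi=Uu$ and $c=V^\top\psi$. As $|(z-H)\psi|\le w/\log N$,
\begin{equation}\label{eq:psi}
\psi=GV\Theta c+o(w),\qquad Kc=o(w).
\end{equation}
If $U$ had more than $|S_0|$ columns, we could choose $u$ with $c$ supported on far indices. Then $c=o(1)$ and $\psi=o(1)$, contradicting $|\psi|=1$. This proves (i).

Since $\|F\|=o(1)$, equation~\eqref{eq:psi} gives $\Theta c=\theta c+o(1)$. Together with $\Theta c=\sqrt{\theta^2-1}\,M^\top u$, this proves (ii).

Apply the resolvent identity at two grid points a distance of order $1/\log N$ apart, and use~\eqref{eq:F} and the Lipschitz continuity of $G$ in $z$. This gives $V^\top G(z)G(z')V=I/(\theta^2-1)+o(1)$ whenever $\theta'-\theta=o(1)$. With~\eqref{eq:psi}, it proves (iii).

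For (iv), choose $c=e_\mu+c'$, with $c'$ supported on far indices, so that $Kc$ vanishes on far indices. By~\eqref{eq:weighted}, $|\Omega^{1/2}c'|\le CN^{-\eps/3}\sqrt w$. Hence $c'=o(1)$ and $|Kc|\le C(N^{-1}+wN^{-\eps/3})$. The vector $\psi=GV\Theta c$ satisfies $V^\top\psi=e_\mu+o(1)$ and
\[
(z-H)\psi=V\Theta Kc=o(w/\log N).
\]
So $\psi$ lies within $o(1)$ of the range of $U$. Normalise its projection onto that range and apply (ii) and (iii).
\end{proof}

\subsection*{Turning held-out neurons into ICA samples}

We convert each weight between $A$ and $B$ into a Gaussian observation, in the spirit of the rejection kernels of~\cite{bbh}. There are bounded functions $s_1,\dots,s_{60}$ with
\begin{equation}\label{eq:sj}
\E[s_j(J_{ai})\mid W_{ai}=y]=y^j+O(|y|^{61}).
\end{equation}
Indeed, the derivatives of the Gaussian density are linearly independent on $(\tau,\tau+1)$, so any finite list of derivatives of the left side at $0$ can be prescribed.

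Let $\sigma=\log^2N$, and let $\mathrm{He}_j$ be the Hermite polynomials. Given $J_{ai}$, draw $g\in[-\log N,\log N]$ with density proportional to
\[
e^{-g^2/2}\Big(1+\sum_{j=1}^{60}\frac{s_j(J_{ai})\,\mathrm{He}_j(g)}{j!\,\sigma^j}\Big),
\]
and set $Y_{ai}=\sigma g$. The bracket is $1+o(1)$, and the normalising constant is $\sqrt{2\pi}+O(N^{-10})$. Averaging over $J_{ai}$ gives the Taylor polynomial in $y$ of the $\mathcal N(y/\sigma,1)$ density, up to $O(|y|^{61}+N^{-10})$ in $L^1$. With probability $1-o(1)$, all $|W_{ai}|\le N^{-1/20}$. At a total variation cost of $o(1)$, we may therefore take the $Y_{ai}$ to be independent $\mathcal N(W_{ai},\sigma^2)$ given $X$.

For $i\in B$ we then have
\[
y_i:=\varphi'(0)\,U^\top Y_{Ai}/\sqrt{\theta^2-1}=Mx_i+\sigma'g_i ,
\]
with $\sigma'=O(\log^2N)$ and standard Gaussian vectors $g_i$. Given $X_A$ and $H$, these samples are i.i.d.

\subsection*{Separating the patterns in a window}

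The next step adapts known tools: Good's formula for cumulants~\cite{good}, the squaring of odd-order tensors~\cite{hss}, and random contraction of tensors with bounded rectangular flattenings~\cite{mss,ss}. The columns of $M$ need not be orthogonal.

\begin{lemma}\label{lem:ica}
Fix a sufficiently small $\delta_2>0$. Suppose that $M$ has $O(d)$ rows and $MM^\top=I+o(1)$. From the samples $y_i$ one can compute, in polynomial time, a list of unit vectors such that, with probability $1-o(1/N)$:
\begin{enumerate}
\item[(i)] each listed $\hat u$ has $M^\top\hat u=\pm e_\alpha+O(\sqrt{\delta_2})$ for some $\alpha$, called its label;
\item[(ii)] every $\mu$ for which some unit $u$ has $M^\top u=e_\mu+o(1)$ occurs as a label.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof the bounds $\prec$ fail with probability smaller than any power of $N$. Let $m_\alpha=Me_\alpha$, $\ell=\lfloor k/2\rfloor$ and $\omega=e^{2\pi\mathrm i/k}$.

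\emph{The cumulant.} From each group of $k$ samples form $\chi=\sum_{j=1}^k\omega^jy_{i_j}$. Then $\chi=[M,\sigma'I]\gamma$, where the coordinates of $\gamma$ are independent and invariant in law under multiplication by $\omega$. Thus $\E\gamma_a^i\bar\gamma_a^j=0$ unless $i\equiv j\pmod k$. By additivity of cumulants, $\E\gamma_a^k$ is $k\kappa_k$ for a pattern coordinate and $0$ for a Gaussian one. Therefore
\[
T:=\sum_\alpha m_\alpha^{\otimes k}=\frac{\E\chi^{\otimes k}}{k\kappa_k},\qquad
\|\E\chi^{\otimes\ell}(\chi^{\otimes\ell})^*\|\le(\log N)^C,\qquad|\chi|^2\prec d .
\]
Let $\mathcal B(\chi)$ be a matrix-valued affine function with polynomially bounded coefficients and $\|\mathcal B(\chi)\|\prec\beta$, where $\beta\ge1$. Truncate at the bounds on $|\chi|$ and $\|\mathcal B\|$. Up to factors $N^\eta$, the matrix $\chi^{\otimes\ell}(\chi^{\otimes\ell})^\top\otimes\mathcal B(\chi)$ then has norm at most $d^\ell\beta$ and matrix variance at most $d^\ell\beta^2$. For an average over order $N$ samples, the matrix Bernstein inequality~\cite{tropp1} gives
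\begin{equation}\label{eq:bern}
\big\|(\operatorname{average}-\E)\big[\chi^{\otimes\ell}(\chi^{\otimes\ell})^\top\otimes\mathcal B(\chi)\big]\big\|\prec\beta\sqrt{d^\ell/N}.
\end{equation}

Let $\hat T,\hat T'$ be the empirical versions of $T$ from two halves of the data. For even $k$, set $Q=T$ and $\hat Q=\hat T$, flattened into square matrices. For odd $k$, view the slices $T_c$ along the last index as square matrices, and set $Q=\sum_cT_c\otimes T_c$ and $\hat Q=\sum_c\hat T_c\otimes\hat T_c'$. We claim that
\begin{equation}\label{eq:Qerr}
\|\hat Q-Q\|\prec\sqrt{d^{k/2}/N}=N^{-k\eps/4}.
\end{equation}
For even $k$ this is~\eqref{eq:bern} with $\mathcal B=1$. For odd $k$, write $T(\chi)=\sum_c\chi_cT_c$. We have $\|T(\chi)\|\le C\max_\alpha|m_\alpha^\top\chi|\prec1$. For $\chi$ independent of the second half, apply~\eqref{eq:bern} to that half with $\mathcal B(\chi')=\chi^\top\chi'$. This gives $\|\hat T'(\chi)\|\prec1+\sqrt{d^{\ell+1}/N}$. Now write
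\[
\hat Q-Q=\sum_c(\hat T_c-T_c)\otimes\hat T'_c+\sum_cT_c\otimes(\hat T_c'-T_c).
\]
Apply~\eqref{eq:bern} with $\mathcal B=\hat T'(\cdot)$, conditionally on $\hat T'$, and with $\mathcal B=T(\cdot)$. The total is $\prec\sqrt{d^\ell/N}+d^{k/2}/N$, proving~\eqref{eq:Qerr}.

\emph{Decomposition.} In both cases, after ordering the indices,
\[
Q=\sum_{\alpha,\alpha'}\Pi_{\alpha\alpha'}\,m_\alpha^{\otimes p}\otimes m_{\alpha'}^{\otimes p},
\]
with $(p,\Pi)=(k/2,I)$ or $(k-1,M^\top M)$. Consider the flattening that separates one index from the rest. Before $M$ is applied to each index, its rows are orthogonal, because $p\ge2$, and have norm at most $\|\Pi\|$. So this flattening of $Q$ has norm at most $1+o(1)$.

By semidefinite programming, find a real tensor $\tilde Q$ with $\|\tilde Q-\hat Q\|\le1/\log N$ whose flattenings along the first and along the second index have norm at most $2$. The tensor $Q$ is strictly feasible. On products of unit vectors, $\tilde Q$ and $Q$ differ by $o(1)$.

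Contract the last $2p-2$ indices of $\tilde Q$ with a standard Gaussian tensor. Keep the top left singular vector $\hat u$ of the resulting matrix if $\tilde Q(\hat u,\dots,\hat u)\ge1-\delta_2$. Repeat this $\lceil N^{1+\delta_2^{-4}}\rceil$ times.

For a kept vector, $c=M^\top\hat u$ has $|c|=1+o(1)$ and
\[
1-\delta_2-o(1)\le\sum_{\alpha,\alpha'}\Pi_{\alpha\alpha'}c_\alpha^pc_{\alpha'}^p\le(1+o(1))\max_\alpha c_\alpha^2 .
\]
This proves (i). In (ii) we have $m_\mu=u+o(1)$ and $\Pi e_\mu=e_\mu+o(1)$, so $\tilde Q(\cdot,\cdot,u,\dots,u)=uu^\top+o(1)$. Write the Gaussian tensor as $g\,u^{\otimes(2p-2)}$ plus an independent centred remainder. By Jensen's inequality and the bound for matrix Gaussian series~\cite{tropp1}, the remainder contributes expected norm at most $2\sqrt{2\log(2N)}$. With probability at least $\frac12N^{-\delta_2^{-4}}$, this norm is at most $6\sqrt{\log N}$ while $g\ge\delta_2^{-2}\sqrt{\log N}$. Then $\hat u=\pm u+O(\delta_2^2)$, so $\hat u$ is kept and has label $\mu$. A union bound over $\mu$ finishes the proof.
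\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
(a) Apply Lemma~\ref{lem:ica} in each of the $O(N)$ non-empty windows and collect the vectors $U\hat u$, padded with zeros outside $A$. By Lemma~\ref{lem:win}(iv), every required pattern occurs as a label. By Lemma~\ref{lem:win}(ii), a vector with label $\mu$ has $\theta_\mu=\theta+o(1)$, so $\lambda_\mu^2\ge(1+\delta/2)\Delta$. Its squared overlap is
\[
\frac nN\,(1-\theta_\mu^{-2})\,(1+O(\sqrt{\delta_2})).
\]
This meets the stated bound once $\delta_1$, $\delta_2$ and $1-b\sqrt\Delta$ are small enough.

By Lemma~\ref{lem:win}(iii), vectors with the same label have inner product $\pm1+O(\sqrt{\delta_2})$. Vectors with different labels have inner product $O(\sqrt{\delta_2})$ if their windows intersect, and $0$ otherwise. Greedily keeping vectors whose inner products are below $1/2$ in absolute value leaves one per label.

(b) Choose $A$ and $B$ disjoint from $R\cup\{o\}$. Condition on $X_A$ and on the list. For a listed $v$ and $i\in R\cup\{o\}$, put $\hat x_i(v)=\sum_{a\in A}v_as_1(J_{ai})$. By~\eqref{eq:sj}, this is $\langle c(v),x_i\rangle$ with $c(v)=\Lambda X^\top v/\sqrt N$, plus noise that is centred and $O(1)$-sub-Gaussian given $x_i$, plus an error $O(N^{-4})$ in $L^2$. These variables are independent over $i$.

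When (a) succeeds and $\|V\|\le2$, a union bound gives $m^{-1}\sum_{i\in R}\hat x_i(v)x_i^\mu=c_\mu(v)+o(1)$ for all listed $v$, with probability $1-o(1)$. Choose the vector and sign that maximise this average, and output the corresponding $\pm\hat x_o(v)$, or $0$ if the list is empty. Its conditional covariance with $x_o^\mu$ is at least $|c_\mu(\hat v_\mu)|-o(1)$, which is bounded away from zero. Its conditional second moment is always at most $C(1+\|V\|^2)$, and $\E\|V\|^2=O(1)$. By Cauchy--Schwarz, the failure events change the covariance by $o(1)$.
\end{proof}

\subsection*{Expanding a prediction in pair correlations}

We turn to the lower bounds, and begin with a single pattern $x\sim\pi^{\otimes N}$. The \emph{features} $\phi_e$ are the functions $x_i$, $x_ix_j$ $(i<j)$ and $p(x_i)$. Here $p$ is the orthonormal polynomial of degree two for $\pi$, omitted if $\pi$ has two atoms. The features are bounded, centred and orthonormal. Together with $1$ they span all quadratic polynomials in $x$.

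Let $\deg_ve$ be the degree of $\phi_e$ in $x_v$, and extend $\deg_v$ additively to multisets $\beta$ of features. Fix a value of the cue and define
\[
\mathsf C_e(t)=\frac{\E[\phi_e\,e^{t\cdot\phi}]}{\E[e^{t\cdot\phi}]},\qquad
\mathsf g(t)=\frac{\E[x_o\,e^{t\cdot\phi}\mid\text{cue}]}{\E[e^{t\cdot\phi}\mid\text{cue}]} .
\]
Since $\mathsf C(t)=t+O(|t|^2)$ and $\mathsf g(0)=0$, there is a unique power series $a(y)=\sum_{|\beta|\ge1}a_\beta y^\beta$ with $\mathsf g=a\circ\mathsf C$. This change of variables is the second Legendre transform of statistical physics~\cite{ddm}, which also underlies small-correlation expansions for the inverse Ising problem~\cite{sessak}.

\begin{lemma}\label{lem:exp}
If $a_\beta\ne0$, every neuron $v\notin R\cup\{o\}$ has $\deg_v\beta=0$ or $\deg_v\beta\ge k$. Moreover $|a_\beta|\le(Cn^4)^n$, where $n=|\beta|$.
\end{lemma}

\begin{proof}
Fix such a $v$. Let $\mathfrak I$ be the ideal of formal series whose monomials all have $\deg_v\ge k$. By orthogonality in $x_v$, every monomial of $\mathsf C_e$ has $\deg_v\ge\deg_ve$. Hence $F\mapsto F\circ\mathsf C$ maps $\mathfrak I$ into itself. This map is a bijection on each truncation in total degree. Counting dimensions shows that $F\circ\mathsf C\in\mathfrak I$ implies $F\in\mathfrak I$.

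The terms of $t\cdot\phi$ that involve $x_v$ are $x_vl+t_{vv}p(x_v)$, with $l=t_v+\sum_{j\ne v}t_{vj}x_j$. Modulo $\mathfrak I$, averaging their exponential over $x_v$ uses only moments of order below $k$. These are the Gaussian moments. The Gaussian average is the exponential of a quadratic polynomial in $l$, with coefficients that are series in $t_{vv}$. Its exponent is therefore a combination of $1$ and of features that avoid $v$.

Absorb this exponent into the remaining parameters. We obtain series $t'=t'(t)$ without constant terms, zero on the features that involve $v$, such that
\[
\mathsf g(t)\equiv\mathsf g(t'),\qquad \mathsf C_e(t)\equiv\mathsf C_e(t')\ \text{ whenever }\deg_ve=0 \pmod{\mathfrak I}.
\]
The other $\mathsf C_e(t')$ vanish. If $a^0$ is the part of $a$ with $\deg_v=0$, then
\[
a(\mathsf C(t))=\mathsf g(t)\equiv\mathsf g(t')=a^0(\mathsf C(t'))\equiv a^0(\mathsf C(t)).
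\]
Thus $a-a^0\in\mathfrak I$, which is the first claim.

For the bound, restrict $t$ to the at most $5n^2$ features on the neurons touched by $\beta$. The other $\mathsf C_e$ vanish, so $a_\beta$ is unchanged. Both $\mathsf C$ and $\mathsf g$ are holomorphic and bounded on a polydisc of radius $1/(Cn^2)$. By Cauchy's estimate, $\mathsf C(t)-t$ is $\frac12$-Lipschitz in the sup norm on a polydisc of radius $r_1=1/(C'n^4)$. So $\mathsf C^{-1}$ exists on the polydisc of radius $r_1/2$, and $a$ is bounded there. Cauchy's estimate now bounds $a_\beta$.
\end{proof}

\subsection*{Imitating one pattern with the others}

The next lemma builds a dual certificate, in the sense of~\cite{sohnwein}, from the other patterns.

\begin{lemma}\label{lem:cert}
Let $m,L=O(N^{\eps/20})$ with $L\ge1$. Every set $\cI$ of patterns has a subset $\cI_0$ of size at most $N^{2/k+\eps}$ with the following property. For every $\mu\in\cI\setminus\cI_0$ and every cue value, there is a function $u$ of the patterns in $\cI_0$ such that $\E u^2=O(N^{-\eps/4})$ and
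\begin{equation}\label{eq:dual}
\E'[(x_o^\mu-u)\,q]=0
\end{equation}
for all polynomials $q$ of degree at most $L$ in the entries of $X\Lambda^jX^\top$, $0\le j\le L$. Here $\E'$ conditions on the cue and on the patterns outside $\cI_0\cup\{\mu\}$.
\end{lemma}

\begin{proof}
Among the vectors $(1,\lambda_\alpha,\dots,\lambda_\alpha^{L^2})$, $\alpha\in\cI$, choose a basis of their span with maximal volume. By Cramer's rule, each of the other vectors is a combination of this basis with coefficients in $[-1,1]$. Remove the chosen patterns and repeat, $K=\lfloor N^{2/k+\eps}/(L^2+1)\rfloor$ times in all. Let $\cI_0$ be the union of the removed sets $B_1,\dots,B_K$. If $\cI$ is exhausted there is nothing to prove. Otherwise each remaining $\mu$ has weights $|\omega_\alpha|\le1$ with
\begin{equation}\label{eq:interp}
\sum_{\alpha\in B_i}\omega_\alpha h(\lambda_\alpha)=h(\lambda_\mu)\qquad\text{for all $i$ and all polynomials $h$ of degree at most }L^2 .
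\end{equation}

Put $\Phi^i_e=\sum_{\alpha\in B_i}\omega_\alpha\phi_e(x^\alpha)$. These variables are centred, independent over $i$ and orthogonal over $e$, with variance at most $L^2+1$. For $\beta=\{e_1,\dots,e_n\}$, let $u_\beta$ be the average of $\Phi^{i_1}_{e_1}\cdots\Phi^{i_n}_{e_n}$ over distinct $i_1,\dots,i_n$. Define
\[
u=\sum_{1\le|\beta|\le L}a_\beta u_\beta .
\]
The $u_\beta$ are orthogonal, and $\E u_\beta^2\le n!\,(L^2+1)^n/(K-L)^n\le(4L^3/K)^n$. By Lemma~\ref{lem:exp}, a contributing $\beta$ touches at most $2n/k$ neurons outside $R\cup\{o\}$. So there are at most $N^{2n/k}(m+n+2)^{2n}$ such $\beta$ of size $n$, and
\[
\E u^2\le\sum_{n\ge1}\big(C(m+L)^2L^{13}N^{-\eps}\big)^n=O(N^{-\eps/4}).
\]

To prove~\eqref{eq:dual}, introduce parameter vectors $t^0,\dots,t^L$ and put $t(\lambda)=\sum_j\lambda^jt^j$. Tilt $\E'$ by
\[
\Psi=\exp\sum_{\alpha\in\cI_0\cup\{\mu\}}t(\lambda_\alpha)\cdot\phi(x^\alpha).
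\]
The patterns remain independent, and the tilted mean of $\Phi_e^i$ is $\sum_{\alpha\in B_i}\omega_\alpha\mathsf C_e(t(\lambda_\alpha))$. Through order $L$ in the parameters, $\mathsf C_e(t(\lambda))$ has degree at most $L^2$ in $\lambda$. By~\eqref{eq:interp}, this mean equals $\mathsf C_e(t(\lambda_\mu))$ through order $L$. Through the same order, the tilted mean of $u$ is therefore $a(\mathsf C(t(\lambda_\mu)))=\mathsf g(t(\lambda_\mu))$, which is the tilted mean of $x_o^\mu$.

So all derivatives of $\E'[(x_o^\mu-u)\Psi]$ of order at most $L$ vanish at zero. Under $\E'$, the entries of $X\Lambda^jX^\top$ are affine functions of the sums $\sum_\alpha\lambda_\alpha^j\phi_e(x^\alpha)$ that appear in $\Psi$. This gives~\eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Assume $D\ge1$, and apply Lemma~\ref{lem:cert} to all patterns with $L=18D$. Work under $\E'$, and regard $f$ as a function of $W+\zeta$. Let $W'$ be the off-diagonal contribution of $\cI_0\cup\{\mu\}$ to $W$. Since $|\cI_0|\le N^{3/4}$, its entries are sub-Gaussian with scale $O(N^{-1/8})$. They are all at most $N^{-1/10}$ in absolute value with probability at least $1/2$. Hence some value $W^0$ of $W'$ obeys this bound and has $\E'[f^2\mid W'=W^0]\le2\E'f^2$.

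At $W'=W^0$, expand $f$ in orthonormal Hermite polynomials of $\zeta/\nu$. The coefficients $\hat f_\beta$ vanish unless $\beta$ is supported on at most $D$ synapses, and $\sum\hat f_\beta^2\le2\E'f^2$. With $y=(W'-W^0)/\nu$, the average of $f$ over the noise is
\[
\bar f(W')=\sum_\beta\hat f_\beta\,y^\beta/\sqrt{\beta!}\,.
\]
Split $\bar f=q+q'$, where $q$ collects the terms of degree at most $L$. For a set $S$ of $D$ synapses,
\[
\E'|y_S|^{2j}/j!\le(CDN^{-1/5})^j\le N^{-j/6}.
\]
By Cauchy--Schwarz and the multinomial theorem,
\[
\E'q'^2\le2\,\E'f^2\cdot N^{2D}\sum_{j>L}N^{-j/6}\le\frac2N\,\E'f^2 .
\]
In particular $\E'q^2\le4\E'f^2$. By~\eqref{eq:dual}, $\E'[x_o^\mu f]=\E'[uq]+\E'[x_o^\mu q']$, which is $O(N^{-\eps/8})(\E'f^2)^{1/2}$. Averaging over the conditioning proves the theorem.
\end{proof}

\subsection*{Removing the dependence on the levels}

Mode polynomials depend arbitrarily on a noisy matrix. The last lemma shows that, within a narrow window, polynomial dependence is all that matters. It uses integration by parts on the rotation group, as in the Schwinger--Dyson analysis of matrix integrals~\cite{cgm}.

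\begin{lemma}\label{lem:haar}
Let $r\ge3$, and let $\cE,B$ be symmetric $r\times r$ matrices with $\|\cE\|\|B\|\le\eta r$, where $\eta\le1$. Put $V(O)=\Tr(O^\top\cE OB)$, and let $\E_s$ denote expectation under Haar measure on $SO(r)$ tilted by $e^{sV}$. Let $1\le D\le L$. If a polynomial $F$ of degree at most $D$ satisfies $\E_0[FV^j]=0$ for $0\le j\le L$, then
\[
|\E_1F|\le r^{CD}(CL\eta)^L(\E_1F^2)^{1/2},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
For antisymmetric $A$, let $\partial_AF(O)$ be the derivative of $F(Oe^{sA})$ at $s=0$. Gradients, Lipschitz constants and the Laplacian $\mathcal L$ refer to the Frobenius metric. If $G$ has degree $n$, then $s\mapsto G(Oe^{sA})$ has frequencies at most $n\|A\|$. Bernstein's inequality gives
\begin{equation}\label{eq:bernstein}
\sup|\partial_AG|\le n\|A\|\sup|G|.
\end{equation}

\emph{A contraction.} For $G$ of degree at most $n\ge1$, put
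\[
h=(-\mathcal L)^{-1}(G-\E_0G),\qquad \cT G=\langle\nabla V,\nabla h\rangle .
\]
Then $h$ has degree at most $n$, and $\cT G$ has degree at most $n+2$. The Ricci curvature of $SO(r)$ is $(r-2)/4$~\cite[Appendix F]{agz}. So the heat flow for time $s$ contracts Lipschitz constants by $e^{-(r-2)s/4}$~\cite{bgl}, and $\Lip h\le4\Lip G/(r-2)$.

The gradient $\nabla V$ is the commutator $[O^\top\cE O,B]$. Hence $\|\nabla V\|\le2\eta r$ and $|\partial_A\nabla V|\le4\eta r|A|$. Freezing $A'=\nabla V(O)$, we have at the point $O$
\[
\partial_A\cT G=\langle\partial_A\nabla V,\nabla h\rangle+\partial_{A'}\partial_Ah+\partial_{[A,A']}h .
\]
Applying~\eqref{eq:bernstein} to the middle term bounds the sum by $(2n+8)\eta r|A|\Lip h$. Thus $\Lip\cT G\le Cn\eta\Lip G$.

Integration by parts gives $\E_sG=\E_0G+s\,\E_s\cT G$. Iterating shows that the Taylor coefficients of $s\mapsto\E_sF$ at zero are $\E_0\cT^jF$. By hypothesis they vanish for $j\le L$. Therefore $\E_1F=\E_1\cT^LF-\E_0\cT^LF$. The diameter of $SO(r)$ is at most $\pi\sqrt r$, and $\Lip F\le D\sup|F|$ by~\eqref{eq:bernstein}. So
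\begin{equation}\label{eq:sup}
|\E_1F|\le\pi\sqrt r\,D\,(CL\eta)^L\sup|F|.
\end{equation}

\emph{Comparing norms.} Right translations act on the polynomials of degree at most $D$. Let $M<\infty$ be their largest operator norm with respect to $L^2(\E_1)$. Every rotation is $e^A$ with $\|A\|\le\pi$. For $0\le s\le s_0=1/(2\pi r^2)$, translation by $e^{sA}$ changes $V$ by at most $1$, so it has norm at most $2$.

Consider a matrix coefficient of this translation between unit vectors. As a function of $s$, it is bounded by $M$ and has frequencies at most $\pi D$. Extrapolate it to $s=1$ by Lagrange interpolation at $10D$ equally spaced points of $[0,s_0]$, and bound the remainder by Bernstein's inequality. This gives
\[
M\le2(2e/s_0)^{10D}+M\frac{(\pi D)^{10D}}{(10D)!}\le2(2e/s_0)^{10D}+\frac M2 .
\]
So $M\le r^{CD}$. Averaging over translations gives $\E_0F^2\le M^2\E_1F^2$. In a translation-invariant space of functions, $\sup F^2$ is at most the dimension times $\E_0F^2$. Here the dimension is at most $(r^2+1)^D$. Substituting in~\eqref{eq:sup} proves the lemma.
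\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modes}]
Assume $D\ge1$. Let $\cI$ be the set of patterns with strengths in the interval, and assume $|\cI|>N^{2/k+\eps}$. Apply Lemma~\ref{lem:cert} with $L=C_1D$, for a large integer constant $C_1$. Fix $\mu\in\cI\setminus\cI_0$. Choose $\cI_1\subseteq\cI$ of size $r=\lfloor N^{2/k+\eps}\rfloor+1$ containing $\cI_0\cup\{\mu\}$, and let $X_1$ collect its patterns.

Let $O$ be an independent Haar element of $SO(r)$, acting on the coordinates in $\cI_1$. The matrix $\cA'=O^\top\cA O$ has the same levels as $\cA$, and the modes are $XO$ times its randomly signed eigenvectors. Condition on $\cA'$, on those signs, on the cue and on the patterns outside $\cI_1$. Then $f$ is a fixed polynomial of degree at most $D$ in $X_1O$.

By invariance of the GOE, only the $\cI_1\times\cI_1$ block of $\cA'$ carries information about $O$. After shifting and rescaling, this block is
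\[
B=O^\top\cE O+\Gamma',\qquad \cE=\frac{2\sqrt N}{\nu}\,\diag(\lambda_\alpha-\lambda_\mu)_{\alpha\in\cI_1},
\]
where $\Gamma'$ is a GOE matrix independent of $O$. Conditionally, $O$ is independent of $X_1$ and has density proportional to $e^V$, with $V=\frac12\Tr(O^\top\cE OB)$. We have $\|\cE\|\le CN^{1/k}$, and $\|B\|\le4\sqrt r$ except with probability $e^{-r/C}$. On this event the norm condition of Lemma~\ref{lem:haar} holds with $\eta=CN^{-\eps/2}$.

Let $F(O)$ be the conditional average of $(x_o^\mu-u)f$ over $X_1$. It is a polynomial of degree at most $D$. We check that $\E_0[FV^j]=0$ for $j\le L$. The function $fV^j$ has degree below $r$ in $O$, so its Haar averages over $SO(r)$ and over the full orthogonal group agree. Haar moments on the latter are linear combinations of pairings of the row indices of $O$~\cite{collins}. Summing over these indices produces constants $\Tr\cE^i$ and at most $D/2$ entries of matrices $X_1\cE^iX_1^\top$, with $i\le L$. The Haar average of $fV^j$ is thus a polynomial covered by~\eqref{eq:dual}, as required.

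By Cauchy--Schwarz, $\E_1F^2$ is at most a constant times the conditional second moment of $f$. Also $CL\eta\le N^{-\eps/3}$, so $r^{CD}(CL\eta)^L\le1/N$ when $C_1$ is large. Apply Lemma~\ref{lem:haar} and average over the conditioning:
\[
|\E[x_o^\mu f]|\le\Big(\sqrt{\E u^2}+C/N+Ce^{-r/C}\Big)\sqrt{\E f^2}=O(N^{-\eps/8})\sqrt{\E f^2}.
\]
Covering $[0,\lambda_{\max}]$ by $O(1/w)$ intervals gives the total number of exceptions.
\end{proof}

\end{document}
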